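\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\F}{\mathbb{F}_q}
\newcommand{\tr}{^{\top}}
\newcommand{\rW}{\mathrm{W}}
\newcommand{\rV}{\mathrm{V}}
\newcommand{\rU}{\mathrm{U}}
\newcommand{\rX}{\mathrm{X}}
\newcommand{\rQ}{\mathrm{Q}}
\newcommand{\rP}{\mathrm{P}}
\newcommand{\rG}{\mathrm{G}}
\newcommand{\rM}{\mathrm{M}}
\newcommand{\rT}{\mathrm{T}}
\newcommand{\rR}{\mathrm{R}}
\newcommand{\rE}{\mathrm{E}}
\newcommand{\rS}{\mathrm{S}}
\newcommand{\rJ}{\mathrm{J}}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{Single-Server Private Linear Transformation:\\ A Short Proof for the Joint Privacy Case}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the capacity theorem for single-server Private Linear Transformation (PLT) with joint privacy. In this problem, a user needs $L$ independent linear combinations of $D$ out of $K$ messages, and the server must learn nothing about which $D$ messages are involved. Heidarzadeh, Esmati, and Sprintson found the capacity to be $L/(K-D+L)$, both for Maximum Distance Separable (MDS) coefficient matrices and for full-rank ones. We treat the two models together. The converse is a bound on the rank of a parity-check matrix. For achievability, the user pads a parity-check matrix with random columns, sends the result if it is MDS, and downloads everything otherwise. Separately, we show that the capacity is attained exactly over every large field in the MDS model, and over every finite field in the full-rank model.
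\end{abstract}

\begin{IEEEkeywords}
Private Linear Transformation, Joint Privacy, Capacity, Parity-Check Matrices, Random Coding.
\end{IEEEkeywords}

\section{Introduction}
In this work, we revisit single-server \emph{Private Linear Transformation with Joint Privacy (JPLT)}. A server holds $K$ messages, and a user wants $L$ independent linear combinations of $D$ of them. The user tries to keep the download small while hiding the set of $D$ indices completely. The case $L=D$ is Private Information Retrieval (PIR), where a single server has to send its whole dataset~\cite{CGKS}. The case $L=1$ is private linear computation, for which the rate $1/(K-D+1)$ was obtained in~\cite{HS2019}.

Esmati, Heidarzadeh, and Sprintson posed the JPLT problem in~\cite{EHS}, where they gave the capacity $L/(K-D+L)$ for MDS coefficient matrices (\emph{Model~I}). In~\cite{HES}, the same authors extended the result to full-rank coefficient matrices (\emph{Model~II}). Their converse for Model~I uses a sliding window of supports. Their converse for Model~II, which also covers Model~I, derives a contradiction by examining a systematic generator matrix block by block. They use two achievability schemes. One extends an MDS code and relies on a structural result about its subcodes, and the other augments the demand by an auxiliary MDS code. Kazemi and Sprintson~\cite{KS} later gave another converse for Model~I, valid for any number of servers. It is a reduction to the converse for multi-message PIR with private side information.

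\subsection{Main Contributions}
We prove the capacity theorems of~\cite{HES} with one converse and one protocol, using only elementary linear algebra and basic properties of entropy. The whole proof consists of Lemmas~\ref{lem:dual}--\ref{lem:ach}, and it rests on two observations.

First, consider a parity-check matrix of the combinations that an answer reveals. Any $D$ of its columns have rank at most $D-L$, and so the whole matrix does too. This is the converse. Second, no MDS code has to be constructed. If the user pads a parity-check matrix of the demand at random, then every MDS matrix appears with the same probability, whatever the support is. The remaining outcomes are rare, and merging them into a single query makes the protocol perfectly private.

We take two ideas from~\cite{EHS,HES}: that every support must admit a recoverable demand (see also~\cite{HS2020}), and that a query can be formed by adding columns to a parity-check matrix of the demand. An occasional full download is also used to obtain exact privacy in ON-OFF privacy schemes~\cite{NYE}.

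The capacity is a supremum, and~\cite{HES} also states that it is attained over large fields. We prove this in Section~\ref{sec:exact}, which the capacity theorem does not use. For Model~II, our argument removes the requirement in~\cite{HES} that the field have at least $K$ elements.

\subsection{Notation}
Bold symbols are random variables, $H(\cdot)$ is entropy in bits, and $[n]\triangleq\{1,\dots,n\}$. For the message matrix $\rX$, the submatrix $\rX_{\rS}$ consists of the rows indexed by $\rS$. For any other matrix $\rM$, the submatrix $\rM_{\rS}$ consists of the columns indexed by $\rS$. Indices are taken in increasing order. A $k\times n$ matrix with $k\le n$ is \emph{MDS} if any $k$ of its columns are linearly independent.

\section{Problem Setup}
\subsection{Models and Assumptions}
The setting is that of~\cite{HES}. Fix integers $1\le L\le D\le K$ and $N\ge1$ and a prime power $q$, and put
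\[
B\triangleq N\log_2 q,\qquad r\triangleq D-L.
\]
The messages are the rows of a uniformly random matrix $\mathbf{X}\in\F^{K\times N}$. The \emph{demand} is $\mathbf{Z}=\mathbf{V}\mathbf{X}_{\mathbf{W}}$. Its \emph{support} $\mathbf{W}$ is uniform over the set $\mathbb{W}$ of $D$-subsets of $[K]$. Its \emph{coefficient matrix} $\mathbf{V}$ is uniform over a set $\mathbb{V}\subseteq\F^{L\times D}$ that depends on the model:
\begin{itemize}
\item \emph{Model~I:} $\mathbb{V}$ consists of the MDS matrices. (We consider only fields over which they exist. By the Vandermonde construction, $q\ge D$ suffices.)
\item \emph{Model~II:} $\mathbb{V}$ consists of the matrices of rank $L$.
\end{itemize}
The variables $\mathbf{W},\mathbf{V},\mathbf{X}$ are independent. The \emph{global coefficient matrix} of $(\rW,\rV)$ is the $L\times K$ matrix $\rU$ with $\rU_{\rW}=\rV$ and zeros elsewhere, so that $\rV\rX_{\rW}=\rU\rX$.

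\subsection{Privacy and Recoverability Conditions}
The user computes a discrete query $\mathbf{Q}$ from $\mathbf{W}$, $\mathbf{V}$, and independent private randomness. In particular, $\mathbf{X}$ is independent of $(\mathbf{W},\mathbf{V},\mathbf{Q})$. The server returns $\mathbf{A}=a(\mathbf{Q},\mathbf{X})$, where $a$ is a fixed function that need not be linear. \emph{Joint privacy} means that $\mathbf{Q}$ is independent of $\mathbf{W}$. \emph{Recoverability} means that $H(\mathbf{Z}|\mathbf{A},\mathbf{Q},\mathbf{W},\mathbf{V})=0$.

\subsection{Problem Statement}
A protocol meeting both conditions is a \emph{JPLT-I} or \emph{JPLT-II protocol}, according to the model. Its \emph{rate} is $LB/H(\mathbf{A})$. As in~\cite[Sec.~II-C]{HES}, the \emph{capacity} to be determined is the supremum of the rate over all protocols and all field sizes $q$.

\section{Main Results}
Theorem~\ref{thm:cap} comprises Theorems~1 and~2 of~\cite{HES}, and is proved in Sections~\ref{sec:linear} and~\ref{sec:cap}. Theorem~\ref{thm:exact} is a supplement, proved in Section~\ref{sec:exact}.

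\begin{theorem}\label{thm:cap}
For all $1\le L\le D\le K$, both JPLT-I and JPLT-II have capacity $L/(K-D+L)$. The upper bound holds for every $q$ and $N$, and for linear and non-linear protocols alike.
\end{theorem}

The protocol behind Theorem~\ref{thm:cap} has perfect privacy and zero error over every field, and its rate tends to the capacity as $q$ grows. The next result removes the limit.

\begin{theorem}\label{thm:exact}
For every $N$, the rate $L/(K-D+L)$ is attained by a JPLT-II protocol for every $q$, and by a JPLT-I protocol for every $q$ that is sufficiently large in terms of $K,D,L$.
\end{theorem}

\begin{remark}
For a general MDS matrix $\rV$, the Model~I scheme of~\cite{HES} does not specify the distribution of the added columns, and the proof of~\cite[Lemma~3]{HES} asserts that all supports are equally likely without computing their probabilities. The MDS property alone does not imply this. For $(K,D,L)=(3,2,1)$ and $q\ge3$, padding the parity check with a copy of its first entry always gives an MDS matrix, yet the pattern $(x,y,x)$ with $x\ne y$ occurs only for $\rW=\{1,2\}$. We therefore compute the distribution of the query for each protocol below.
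\end{remark}

\section{Linear JPLT Protocols and Parity-Check Matrices}\label{sec:linear}
If $r=0$, downloading all messages has rate $L/K=L/(K-D+L)$. We may therefore assume $r\ge1$ whenever we construct a protocol.

Each of our queries is an $r\times K$ matrix $\rP$. The \emph{answer to $\rP$} is $\rG\rX$, where the rows of $\rG$ are a basis, determined by $\rP$, of the code $\{u\in\F^K:\rP u\tr=0\}$. This answer has $K-\rank(\rP)$ rows. Suppose that
\begin{equation}\label{eq:rec}
\rP_{\rW}\rV\tr=0.
\end{equation}
Then $\rP\rU\tr=0$, so the rows of $\rU$ are combinations of the rows of $\rG$, and the same combinations of the rows of $\rG\rX$ give the demand. Thus~\eqref{eq:rec} guarantees recoverability.

A \emph{parity-check matrix} of a full-rank $L\times D$ matrix $\rV$ is an $r\times D$ matrix $\Lambda$ of rank $r$ with $\Lambda\rV\tr=0$. Let $\mathbb{L}$ be the set of $r\times D$ matrices that are MDS (in Model~I) or have rank $r$ (in Model~II).

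\begin{lemma}\label{lem:dual}
A uniformly chosen parity-check matrix of $\mathbf{V}$ is uniformly distributed over $\mathbb{L}$.
\end{lemma}

\begin{proof}
Let $\Lambda$ be a parity-check matrix of $\rV$, and let $\rS$ be an $r$-subset of $[D]$. Each of $\Lambda_{\rS}$ and $\rV_{[D]\setminus\rS}$ is singular exactly when the row space of $\rV$ contains a nonzero vector supported in $\rS$. This gives the standard fact that $\Lambda$ is MDS iff $\rV$ is. So in either model, $\Lambda\in\mathbb{L}$ iff $\rV\in\mathbb{V}$. Uniformity follows because each $\rV$ has $|\mathrm{GL}_r(\F)|$ parity-check matrices, and each $\Lambda$ is a parity-check matrix of $|\mathrm{GL}_L(\F)|$ matrices.
\end{proof}

\section{Proof of Theorem~\ref{thm:cap}}\label{sec:cap}
Both parts of the proof apply to either model.

\subsection{Converse Proof}
\begin{lemma}\label{lem:conv}
Every JPLT-I or JPLT-II protocol satisfies $H(\mathbf{A})\ge(K-D+L)B$.
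\end{lemma}

\begin{proof}
Condition on a query $\rQ$ of positive probability. By privacy, for each $\rW\in\mathbb{W}$ we can choose $\rV\in\mathbb{V}$ such that $(\rW,\rV,\rQ)$ has positive probability. Given this triple, $\mathbf{X}$ is still uniform, so recoverability says that $a(\rQ,\rX)$ determines $\rV\rX_{\rW}$ for all $\rX$. Let $\mathcal{C}\subseteq\F^K$ be spanned by the rows of the global coefficient matrices of the chosen pairs. The answer determines $u\mathbf{X}$ for every $u\in\mathcal{C}$, and hence
\[
H(\mathbf{A}|\mathbf{Q}=\rQ)\ge B\dim\mathcal{C}.
\]

Let $\rP$ be a matrix with kernel $\mathcal{C}$. Each chosen pair satisfies $\rP_{\rW}\rV\tr=0$, so $\rank(\rP_{\rW})\le D-L=r$ for every $\rW\in\mathbb{W}$. Since $r+1\le D$, any $r+1$ columns of $\rP$ lie in some $\rP_{\rW}$ and are therefore dependent. Thus $\rank(\rP)\le r$, that is, $\dim\mathcal{C}\ge K-r$. Averaging over $\rQ$ gives $H(\mathbf{A})\ge H(\mathbf{A}|\mathbf{Q})\ge(K-r)B$.
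\end{proof}

\subsection{Achievability Scheme}
The \emph{Random Padding protocol} has three steps. An example is given in the Appendix.

\textbf{Step 1:} The user draws a uniformly random parity-check matrix $\Lambda$ of $\rV$, and forms an $r\times K$ matrix $\rP$ with $\rP_{\rW}=\Lambda$ and with independent uniform entries elsewhere. The query is $\rP$ if $\rP$ is MDS, and the zero matrix otherwise.

\textbf{Step 2:} The server returns the answer defined in Section~\ref{sec:linear}. It has $K-r$ rows for an MDS query, and $K$ rows for the zero query.

\textbf{Step 3:} In both cases the query satisfies~\eqref{eq:rec}, so the user obtains the demand by combining rows of the answer.

\begin{lemma}\label{lem:ach}
In either model, the Random Padding protocol is jointly private, and its rate tends to $L/(K-D+L)$ as $q\to\infty$.
\end{lemma}

\begin{proof}
Let $\rP$ be any $r\times K$ MDS matrix. For every $\rW\in\mathbb{W}$, the submatrix $\rP_{\rW}$ is MDS, so it lies in $\mathbb{L}$ in either model. By Lemma~\ref{lem:dual} and the independence of $\mathbf{V}$ and $\mathbf{W}$,
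\begin{equation}\label{eq:law}
\Pr(\mathbf{Q}=\rP|\mathbf{W}=\rW)=\frac{1}{|\mathbb{L}|\,q^{r(K-D)}}.
\end{equation}
This does not depend on $\rW$. The only other query is the zero matrix, which takes the remaining probability, so its probability does not depend on $\rW$ either. This proves privacy.

Since $|\mathbb{L}|\le q^{rD}$, the probability in~\eqref{eq:law} is at least $q^{-rK}$. Hence $\Pr(\mathbf{Q}=0)$ is at most the probability that a uniform $r\times K$ matrix is not MDS. In a uniform $r\times r$ matrix, column $i$ lies in the span of the earlier columns with probability at most $q^{i-1-r}$, so the matrix is singular with probability less than $1/(q-1)$. By the union bound,
\[
\Pr(\mathbf{Q}=0)\le\varepsilon\triangleq\binom{K}{r}\frac{1}{q-1}.
\]
One bit tells whether the answer has $K-r$ or $K$ rows, and each row has entropy at most $B$. Therefore
\[
H(\mathbf{A})\le 1+(K-r+\varepsilon r)B.
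\]
As $q\to\infty$, we have $\varepsilon\to0$ and $B\to\infty$. Together with Lemma~\ref{lem:conv}, this gives $H(\mathbf{A})/B\to K-r=K-D+L$.
\end{proof}

This completes the proof of Theorem~\ref{thm:cap}.

\section{Proof of Theorem~\ref{thm:exact}}\label{sec:exact}
We change only Step~1. It suffices to draw a query $\rP$ that always has rank $r$, satisfies~\eqref{eq:rec}, and is independent of $\mathbf{W}$. The answer then has $K-r$ rows, so $H(\mathbf{A})\le(K-r)B$, and equality holds by Lemma~\ref{lem:conv}.

\subsection{Achievability Scheme for Model~II}
We mask the query with a random invertible matrix, a common device in PIR (see, e.g.,~\cite{SJ}).

\textbf{Step 1:} The user draws $\rM$ uniformly from the $r\times K$ matrices of rank $r$, and then draws $\rT$ uniformly from the invertible $D\times D$ matrices with $\rM_{\rW}\rT\rV\tr=0$. The query $\rP$ is $\rM$ with the block $\rM_{\rW}$ replaced by $\rM_{\rW}\rT$. It satisfies~\eqref{eq:rec} by construction.

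\begin{lemma}
For every $q$, this step is well defined, and given $\mathbf{W}=\rW$ the query is uniform over the $r\times K$ matrices of rank~$r$.
\end{lemma}

\begin{proof}
Fix $\rW$ and $\rM$. Call $(\rT,\rV)\in\mathrm{GL}_D(\F)\times\mathbb{V}$ \emph{compatible} if $\rM_{\rW}\rT\rV\tr=0$. Compatible pairs exist because the kernel of $\rM_{\rW}$ has dimension at least $L$. The maps $(\rT,\rV)\mapsto(\rT\rR^{-1},\rV\rR\tr)$, for $\rR\in\mathrm{GL}_D(\F)$, preserve compatibility and act transitively on each coordinate. So all $\rV$ have the same positive number of compatible partners, and likewise all $\rT$. As $\mathbf{V}$ is uniform, $\mathbf{T}$ is then uniform whatever $\rW$ and $\rM$ are.

It follows that $\mathbf{M}$ remains uniform given $(\mathbf{W},\mathbf{T})$. For fixed $(\rW,\rT)$, the map $\rM\mapsto\rP$ permutes the matrices of rank $r$, which proves the claim.
\end{proof}

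\subsection{Achievability Scheme for Model~I}
If $r=1$, the user pads $\Lambda$ with independent uniform \emph{nonzero} entries. By Lemma~\ref{lem:dual}, the query is then uniform over $(\F\setminus\{0\})^K$ for every $\rW$.

Now let $r\ge2$. For $n\ge r$, an \emph{$n$-arc} is a set of $n$ vectors in $\F^r$, any $r$ of which are independent. The $r\times n$ MDS matrices are exactly the orderings of the $n$-arcs. Below, $\rE$, $\rS$, and $\rJ$ always denote arcs of sizes $D$, $K$, and $K+D$, respectively.

The next lemma is a fractional clique decomposition. Its proof follows the method of Montgomery~\cite{Mon} and of Delcourt, Lesgourgues, and Postle~\cite[Sec.~2.2]{DLP}, who correct weights inside larger cliques. The nonsingularity that it uses is due to Gottlieb~\cite{Got}, and we include the argument.

\begin{lemma}\label{lem:weights}
If $q$ is sufficiently large in terms of $K,D,L$, there are weights $w(\rS)\ge0$ such that $\sum_{\rS\supseteq\rE}w(\rS)=1$ for every $\rE$.
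\end{lemma}

\begin{proof}
Let $d(\rE)$ be the number of arcs $\rJ\supseteq\rE$. An arc of size less than $K+D$ can be enlarged by any vector outside the hyperplanes spanned by $r-1$ of its elements, and there are at most $\binom{K+D}{r-1}$ such hyperplanes. Adding $K$ vectors in turn shows that $d(\rE)=(1-O(1/q))\,d_0$ uniformly in $\rE$, where $d_0\triangleq q^{rK}/K!$.

For each $\rJ$, consider the real linear system
\begin{equation}\label{eq:local}
\sum_{\rS:\,\rE\subseteq\rS\subseteq\rJ}y_{\rJ}(\rS)=\frac{d_0}{d(\rE)}\qquad\text{for all }\rE\subseteq\rJ.
\end{equation}
Its matrix is the inclusion matrix of $D$-subsets versus $K$-subsets of a $(K+D)$-set. This matrix is square and does not depend on $q$.

To see that it is nonsingular, suppose that $\sum_{\rE\subseteq\rS}f(\rE)=0$ for every $\rS\subseteq\rJ$. Fix $\rE_0\subseteq\rJ$, and let $s_j$ be the sum of $f(\rE)$ over the $\rE\subseteq\rJ$ with $|\rE\cap\rE_0|=j$. Adding the equations with $|\rS\cap\rE_0|=i$ gives
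\[
\sum_{j=0}^{i}\binom{D-j}{i-j}\binom{K-D+j}{i}s_j=0\qquad(0\le i\le D).
\]
This system is triangular with a positive diagonal, so $f(\rE_0)=s_D=0$, as required.

With all right-hand sides equal to $1$, the solution of~\eqref{eq:local} would be the positive constant $1/\binom{K}{D}$. The actual right-hand sides tend to $1$ uniformly, so every $y_{\rJ}$ is positive for large $q$. Put $w(\rS)\triangleq d_0^{-1}\sum_{\rJ\supseteq\rS}y_{\rJ}(\rS)$. By~\eqref{eq:local},
\[
\sum_{\rS\supseteq\rE}w(\rS)=\sum_{\rJ\supseteq\rE}\frac{1}{d(\rE)}=1.\qedhere
\]
\end{proof}

\textbf{Step 1:} The user draws a uniformly random parity-check matrix $\Lambda$ of $\rV$, whose columns form an arc $\rE$, and then draws $\rS\supseteq\rE$ with probability $w(\rS)$. The query $\rP$ has $\rP_{\rW}=\Lambda$, and its other columns are the elements of $\rS\setminus\rE$ in a uniformly random order.

This query is MDS and satisfies~\eqref{eq:rec}. For an MDS matrix $\rP$ with column set $\rS$, Lemma~\ref{lem:dual} gives
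\[
\Pr(\mathbf{Q}=\rP|\mathbf{W}=\rW)=\frac{w(\rS)}{|\mathbb{L}|\,(K-D)!},
\]
which does not depend on $\rW$. This completes the proof of Theorem~\ref{thm:exact}.

\section{Conclusion and Future Work}
In both models, the capacity of JPLT comes from the single equation $\rP_{\rW}\rV\tr=0$. Privacy requires it to be solvable for every support, which forces $\rank(\rP)\le D-L$. Random padding solves it privately, and with rank $D-L$ outside an event of vanishing probability. We leave two questions open.
\begin{enumerate}
\item For Model~II, the best rate is the same over every field. What is the best rate for Model~I over a given small field?
\item The weights in Lemma~\ref{lem:weights} are defined through counts of arcs. Can a Model~I query that attains the capacity exactly be sampled in time polynomial in $K$ and $\log q$?
\end{enumerate}

\appendix[An Example of the Random Padding Protocol]
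Take Model~I with $(K,D,L)=(3,2,1)$ and $q=5$, and let the demand be $X_1+2X_3$. Then $\rW=\{1,3\}$ and $\rV=[1,2]$. Suppose that the user draws $\Lambda=[2,4]$ and the padding entry $3$. The matrix $\rP=[2,3,4]$ is MDS, so it is the query. Its kernel has the basis $[1,1,0]$, $[0,2,1]$, and the server returns $Y_1=X_1+X_2$ and $Y_2=2X_2+X_3$. The user computes $Y_1+2Y_2=X_1+2X_3$. Had the padding entry been $0$, the user would have downloaded all three messages. For each of the three supports, each of the $64$ MDS queries has probability $1/80$, and the zero query has probability $1/5$.

\end{document}
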